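# THE FIRST-LOCAL-MINIMUM BANDWIDTH FOR CONFIDENCE BANDS IN WICKSELL'S PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kernel confidence bands in Wicksell's problem are justified for deterministic bandwidths. The implementation of Wojdyła and Szkutnik (2018), however, takes the first local minimum of the sup-distances between estimators at adjacent bandwidths. We determine what this rule selects and whether the resulting band covers. We consider grids of $J=n^{\kappa+o(1)}$ equally spaced bandwidths, $1/6<\kappa<1$, kernels proportional to $(1-x^2)_+^p$, and bounded, compactly supported densities that are twice continuously differentiable near an interior interval. For the biweight kernel, $p=2$, the selected grid index is $\exp\{(1+o_p(1))(\frac13\log J)^{1/2}\}$, whatever the density, and the band has asymptotically exact coverage. For every integer $p\ge3$, if the density is not affine on the interval, the selected bandwidth is asymptotic to an explicit multiple of $(\log n/n)^{1/6}$ and the coverage tends to zero.

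**Key words and phrases:** Bandwidth selection, biweight kernel, log-correlated Gaussian field, quasi-optimality, stereology.

## 1. Introduction

Spheres of random sizes are scattered in an opaque body, and only their circular profiles on a plane section can be measured. The problem of Wicksell (1925) is to recover the size distribution of the spheres. If $f$ and $g$ are the densities of the squared radii of the spheres and of the profiles, and $m$ is the mean sphere radius, then

$$g(y)=\frac1{2m}\int_y^\infty (x-y)^{-1/2}f(x)\,dx,\quad y\ge0.\tag{1.1}$$

Taylor (1983) and Hall and Smith (1988) estimated $f$ by inverting (1.1) at a kernel estimator of $g$. Wojdyła and Szkutnik (2018) surrounded this estimator with a confidence band of the Bickel and Rosenblatt (1973) type. Wojdyła (2021) gave a bootstrap version, and Ćmiel, Szkutnik and Wojdyła (2018) treated linear sections.

The theorem of Wojdyła and Szkutnik requires a deterministic, undersmoothing bandwidth. For use with data, they proposed computing the estimator on an equally spaced grid of bandwidths and stopping as soon as the sup-distance between neighbouring estimators increases. They used the biweight kernel and supported the rule by simulations. The rule modifies one of Bissantz et al. (2007), variants of which are used in other inverse problems (e.g., Kato and Sasaki (2018)). We know of no coverage theorem for a band whose bandwidth is chosen by either rule.

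Existing theory concerns different procedures. Giné and Nickl (2010) and Chernozhukov, Chetverikov and Kato (2014) obtained bands with bandwidths of Lepski type, which compare distances with a noise threshold. Armstrong and Kolesár (2018) enlarged critical values to allow for a search over bandwidths. Minimizing the distance between successive estimators is known in regularization theory as quasi-optimality, and its estimation error in Hilbert norms was studied by, among others, Bauer and Reiß (2008) and Raus and Hämarik (2017). Closest in spirit to our question is the work of Hall and Marron (1991), who used a Gaussian process in the bandwidth to explain spurious local minima of cross-validation curves.

We ask what makes the distances start to increase. One would expect the cause to be the bias. For the triweight kernel and the smoother members of its family we show that this is so, and that it is fatal: the rule stops only when the bias is comparable to the width of the band. For the biweight kernel on a sufficiently fine grid, the rule is instead stopped by noise, at an index whose logarithm is asymptotic to $(\frac13\log J)^{1/2}$. That noise is asymptotically independent of the noise that decides coverage, so the band is exact without any correction.

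The biweight kernel is critical because the second derivative of its estimator with respect to the bandwidth involves the plug-in estimator of the distribution function. The variance of the latter diverges logarithmically (Groeneboom and Jongbloed (1995)). The rule therefore stops at a thick point of a log-correlated field. We borrow the decomposition into scales and the truncated second moment method from the theory of such points (Kahane (1985); Hu, Miller and Peres (2010); Berestycki (2017)). The additional difficulty is that the thick point must lie where a supremum over locations is attained. We handle this constraint with the hypercontractive inequality of Nelson (1973).

Sections 2.1 and 2.2 give the procedure and the assumptions, and Section 2.3 states the results. Section 3 discusses their meaning for implementation. All proofs are in the Appendix.

## 2. Confidence Bands with the Selected Bandwidth

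### 2.1. Central estimator and bandwidth selector

Let $X_1,\dots,X_n$ be independent with density $g$. Fix $0<a<b<1$, and write $\|\cdot\|$ for the sup-norm on $[a,b]$. Given a kernel $K_0$ and an estimator $\hat m$ of $m$, put

$$\hat f_h(t)=-\frac{2\hat m}{\pi}S_h(t),\qquad S_h(t)=\frac1{nh^{3/2}}\sum_{i=1}^nK\Big(\frac{t-X_i}h\Big),\tag{2.1}$$

$$K(x)=\int_0^\infty y^{-1/2}K_0'(x+y)\,dy.\tag{2.2}$$

Let $f_h$ be the same estimator with $m$ in place of $\hat m$, and let $K_{0,h}=h^{-1}K_0(\cdot/h)$. For small $h$, one has $Ef_h=K_{0,h}*f$ on $[a,b]$ (Hall and Smith (1988)).

With an estimator $\tilde g_n$ of $g$ and $s_h=\{2\log(1/h)\}^{1/2}$, the band of nominal level $\exp(-2e^{-x})$ is $\hat f_h(t)\pm b_h(t,x)$, where

$$b_h(t,x)=\frac{2\hat m\{\tilde g_n(t)C_{K,1}\}^{1/2}}{\pi n^{1/2}h}\Big[s_h+\frac{x+\log\{C_{K,2}^{1/2}/(2\pi)\}}{s_h}\Big],\tag{2.3}$$

$$C_{K,1}=\int K^2,\qquad C_{K,2}=\frac{(b-a)^2}{C_{K,1}}\int K'^2 .$$

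The factor $b-a$ is printed without the square in Wojdyła and Szkutnik (2018); the square is what (A.14) below requires. Using the printed constant multiplies $e^{-x}$ by $(b-a)^{1/2}$ in the limit in Theorem 2, as it does for deterministic bandwidths.

For a fixed $h_0>0$, let $h_j=h_0j/J$, $j=1,\dots,J$. The selector is

$$d_j=\|\hat f_{h_{j+1}}-\hat f_{h_j}\|,\qquad j^*=\min\{j:d_j<d_{j+1}\},\qquad h^*=h_{j^*}.$$

It may be defined arbitrarily if no such $j$ exists. The probability of that event tends to zero in all our theorems.

### 2.2. Assumptions

Assumptions on the procedure:

(1a) $K_0$ is the probability density proportional to $(1-x^2)_+^p$, for an integer $p\ge2$.

(1b) $\log J/\log n\to\kappa\in(0,1)$.

(1c) $\hat m>0$, $\hat m-m=O_p(n^{-1/2+\varepsilon})$ for all $\varepsilon>0$, and $\|\tilde g_n-g\|=o_p(1/\log n)$.

Assumptions on the problem:

(2a) $f$ is bounded and supported in $[0,1]$, and $\int_b^1f>0$.

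(2b) $f$ is Hölder of order $\beta\in(0,2]$ in a neighbourhood of $[a,b]$. For $\beta>1$ this means that $f'$ is Hölder of order $\beta-1$.

Condition (1c) is taken from Wojdyła and Szkutnik (2018), who give examples of such estimators. By (1.1) and (2a), $g$ is Hölder of order $1/2$ on $[0,\infty)$ and bounded away from zero on $[a,b]$. By (2b), $\|Ef_h-f\|=O(h^\beta)$.

### 2.3. Main results

The first theorem locates the selected index for the biweight kernel. The limit does not involve $f$, $[a,b]$, $h_0$ or $\kappa$.

**Theorem 1.** *Under assumptions* (1a)–(1c), (2a) *and* (2b), *if $p=2$ and $\kappa>1/(2\beta+2)$, then*

$$\frac{\log j^*}{(\log J)^{1/2}}\to\frac1{\sqrt3}\quad\text{in probability.}$$

The following informal account of the constant may help in reading the proof. Measure bandwidths in grid steps and put $\mu=(\frac13\log J)^{1/2}$. The distances behave like $\sup_th^{-3}|U(t,h)|$ for a Gaussian field $U$ whose maximum over $t$ is about $h\mu$. An increase requires the slope of $U$ in $h$ at the maximizer to exceed $3\mu$, whereas its typical value there is $\mu$. The fluctuation of this slope is log-correlated, with variance $2\log j$, and its largest value in $j$ steps is about $2\log j$. The rule thus stops when $2\log j$ reaches $2\mu$.

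Theorem 1 shows that $h^*$ undersmooths. This alone does not give coverage, because the same sample chooses among many bandwidths, at some of which the band may fail. The next theorem shows that the choice is harmless.

**Theorem 2.** *Under the assumptions of Theorem 1, for each $x\in\mathbb R$,*

$$P\big(|\hat f_{h^*}(t)-f(t)|\le b_{h^*}(t,x)\text{ for all }t\in[a,b]\big)\to\exp\{-2\exp(-x)\}.$$

For smoother kernels, define

$$\alpha(t)=\frac{f''(t)}{2p+3},\qquad B(t)=\frac{(2p+1)m}{\pi}\Big\{\frac{(2p-1)g(t)}{3p(p-1)}\Big\}^{1/2},$$

$$\Psi(z)=\max_{a\le t\le b}\{z|\alpha(t)|+z^{-2}B(t)\},\quad z>0 .$$

If $f''$ is continuous and not identically zero on $[a,b]$, then $\Psi$ is strictly convex and has a unique minimizer $z_*$.

**Theorem 3.** *Assume* (1a)–(1c) *and* (2a), *with $p\ge3$ and $\kappa>1/6$. Let $f$ be twice continuously differentiable near $[a,b]$ and not affine on $[a,b]$. Then $h^*(n/\log n)^{1/6}\to z_*$ in probability and, for each $x\in\mathbb R$,*

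$$P\big(|\hat f_{h^*}(t)-f(t)|\le b_{h^*}(t,x)\text{ for all }t\in[a,b]\big)\to0 .$$

## 3. Consequences for Implementation

With the biweight kernel, the grid size is the effective smoothing parameter. Under the assumptions of Theorem 1, the width of the band is

$$n^{-1/2}J\exp\big\{-(1+o_p(1))(\tfrac13\log J)^{1/2}\big\}.$$

Refining the grid therefore widens the band almost proportionally, and the rule does not adapt to the smoothness of $f$. For $\beta=2$, the choice $J\asymp n^{1/6+\varepsilon}$ with small $\varepsilon>0$ gives an asymptotically exact band of width $n^{-1/3+\varepsilon+o_p(1)}$.

The kernel cannot be exchanged freely. The biweight and triweight kernels are both admissible with deterministic undersmoothing bandwidths. With the selector, and the same density and grid, Theorems 2 and 3 give nominal limiting coverage for the first and zero for the second.

These conclusions concern a fixed density and grids that grow as a power of $n$. They do not quantify the behaviour at $J=20$, the value used in the simulations of Wojdyła and Szkutnik (2018). Some growth of $J$ is necessary for asymptotic undersmoothing, since $h^*\ge h_0/J$.

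## Appendix: Proofs

We write "whp" for "with probability tending to one", and $c,C$ for positive constants that may change from line to line. We use the inequalities of Dudley, Borell and Slepian (Adler and Taylor (2007)). By the first two, a centred Gaussian field with standard deviation at most $\sigma\ge n^{-C}$, and with covering numbers polynomial in $n$ and in the inverse radius, is bounded by $C\sigma(\log n)^{1/2}$ outside an event of probability $O(1/n)$.

### A.1. Gaussian approximation

For a two-sided Wiener process $W$, let

$$Y_h(t)=h^{-3/2}\int K\Big(\frac{t-y}h\Big)dW(y),\qquad D_j=Y_{j+1}-Y_j,\qquad \sigma_j^2=\operatorname{Var}D_j(t).$$

Since $|\hat K(\omega)|^2=\pi|\omega||\hat K_0(\omega)|^2$, a linear combination of the variables $Y_h(t)$ has variance

$$\frac12\int|\omega||\hat\varphi(\omega)|^2d\omega,\tag{A.1}$$

where $\varphi$ is the same combination of the functions $K_{0,h}(t-\cdot)$. In particular, $T^{-1}Y_{h/T}(t/T)$ has the same law as $Y_h(t)$, as a field, for every $T>0$. For functions with disjoint supports, the associated covariance is $-\iint\varphi_1(x)\varphi_2(y)(x-y)^{-2}dx\,dy$. Hence the correlations of $Y_h$ and $\partial_hY_h$ at lag $x$ are $O(h^2/x^2)$, and that of $D_j$ is $O(j^2/x^2)$.

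**Lemma 1.** *Let $\varepsilon>0$ and $0\le\nu\le\min(2,p-1)$. On a suitable probability space, whp,*

$$h^{1+\nu}\big|n^{1/2}\partial_h^\nu\{S_h(t)-ES_h(t)\}-g(t)^{1/2}\partial_h^\nu Y_h(t)\big|\le n^{-c}$$

*for all $t\in[a,b]$ and $n^{-1+\varepsilon}\le h\le n^{-\varepsilon}$.*

*Proof.* We follow Bickel and Rosenblatt (1973), uniformly in $h$. Write $\partial_h^\nu\{h^{-3/2}K(x/h)\}=h^{-3/2-\nu}L(x/h)$. Then $L$ is given by (2.2) with $K_0$ replaced by a polynomial multiple of $(1-x^2)_+^{p-\nu}$, whose derivative has bounded variation. So $L$ is bounded, vanishes on $[1,\infty)$, is $O(|x|^{-3/2})$, and satisfies $\int(1+|x|)|L'(x)|dx<\infty$.

By Komlós, Major and Tusnády (1975), the empirical process is uniformly within $O_p(n^{-1/2}\log n)$ of a time-changed Brownian bridge. After integration by parts, this replacement costs $O_p\{(nh)^{-1/2}\log n\}$. Replacing the bridge by $\int g^{1/2}dW$ costs $O_p(h^{1/2})$. What remains is

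$$h^{-1/2}\int L\{(t-y)/h\}\{g(y)^{1/2}-g(t)^{1/2}\}\,dW(y).$$

Its variance is at most $C\int L(x)^2|hx|^{1/2}dx=O(h^{1/2})$, and the maximal inequality above applies. ∎

**Lemma 2.** *The sequence $\sigma_j$ is strictly decreasing, and*

$$\operatorname{Var}\partial_hY_h(t)=\frac{(2p+1)^2(2p-1)}{4p(p-1)h^4}.$$

*Proof.* The kernel $K_0$ is a marginal of the radial density $(2p+1)(2\pi)^{-1}(1-|z|^2)_+^{p-1/2}$ on $\mathbb R^2$. By (A.1) and Plancherel's theorem in the plane,

$$\operatorname{Cov}\{Y_h(t),Y_{h'}(t)\}=\frac{(2p+1)^2}{hh'}\int\psi(y-\log h)\psi(y-\log h')\,dy,$$

where $\psi(y)=e^y(1-e^{2y})_+^{p-1/2}$. The variance formula follows from $\int\psi^2=1/(4p)$ and $\int\psi'^2=1/\{4(p-1)\}$.

Since $\psi$ is log-concave, the correlation $r(s)$ at $s=\log(h'/h)$ is even and log-concave, and hence decreasing for $s\ge0$. Therefore

$$\frac{\sigma_j^2}{C_{K,1}}=\frac1{j^2(j+1)^2}+\frac{2[1-r\{\log(1+1/j)\}]}{j(j+1)}$$

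is strictly decreasing. ∎

### A.2. The biweight kernel: scales and levels

In Sections A.2–A.7 the assumptions of Theorem 1 are in force. Put

$$T=J/h_0,\qquad \ell=\log T,\qquad \mu=(\ell/3)^{1/2},\qquad \mathcal T=[aT,bT].$$

Rescale $Y$ by $T$, so that $h_j$ becomes $j$. Only indices $j\le e^{\sqrt\ell}=T^{o(1)}$ are considered.

Divide $\mathcal T$ into equal *blocks* of length of order $T^{2\eta}$, where $\eta$ is a small absolute constant fixed in Section A.5. On each block, let $w$ be the maximum of $\{g(t/T)/\|g\|\}^{1/2}$ over that block. Then $c\le w\le1$, and $w\ge1-1/\ell$ on an interval of length $cT/\ell^2$. The rescaled bias $n^{1/2}T^{-1}h_j^\beta$ is $O(T^{-c})$, because $\kappa>1/(2\beta+2)$. So Lemma 1 gives, whp and uniformly in $j$,

$$\frac{\pi n^{1/2}d_j}{2\hat mT\|g\|^{1/2}}=\Delta_j+O(T^{-c}),\qquad \Delta_j=\sup_{\mathcal T}w|D_j|.\tag{A.2}$$

Fix a smooth $\Theta$ supported in $[-1/2,1/2]$ such that $\theta=\Theta'''$ satisfies $\int\theta'^2=1$. For a white noise $\mathcal W$ on $\mathbb R\times(0,\infty)$ and a bounded set $S$ of scales, let

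$$F^S(x)=\int_S\int_{\mathbb R}\rho^3\Theta\Big(\frac{x-y}\rho\Big)\mathcal W(dy,d\rho),\qquad A^S=(F^S)'''.$$

Disjoint sets of scales give independent fields. The field $F^{\le\rho}$ has dependence range $\rho$, and for $\nu\le3$ its $\nu$th derivative has standard deviation proportional to $\rho^{4-\nu}$. The derivative of $A^{(\rho,\rho']}$ has variance $\log(\rho'/\rho)$.

Summed over all scales, $K_{0,h}*F^{(5)}$ has the variances (A.1), so we may take it to be $Y_h$. Superscripts on any field will indicate the scales retained. Integration by parts, scale by scale, gives

$$Y_h(t)=\frac{15}{2h^3}\sum_\pm\Big(\pm F''-\frac3hF'\pm\frac3{h^2}F\Big)(t\pm h),\tag{A.3}$$

$$U(t,h):=\frac{2h^3}{15}\partial_hY_h(t)=\sum_\pm\Big(A\mp\frac6hF''+\frac{15}{h^2}F'\mp\frac{15}{h^3}F\Big)(t\pm h).\tag{A.4}$$

By Lemma 2, $\operatorname{Var}U(t,h)=h^2/6$.

At scale $\rho$, the integrand of a derivative of $U$ of order $\nu$ is supported on a $y$-set of length $O(\rho)$. It is $O(\rho^{-\nu})$ for $\rho\le h$, by (A.4), and $O(h^{3-\nu}\rho^{-3})$ for $\rho>h$, by the convolution formula. Thus, for $\rho\le h$,

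$$\operatorname{Var}U^{\le\rho}\le C\rho^2,\qquad E|\nabla U^{>\rho}|^2\le C\{1+\log(h/\rho)\},\qquad E|\nabla^2U^{>\rho}|^2\le C\rho^{-2}.\tag{A.5}$$

Let $Z_j$ be any of $Y_j$, $D_j$, $U(\cdot,j)$, divided by its standard deviation. Its increments over a distance $x$ have variance at most $C|x|/j$. Borell's inequality on subintervals of length $j/z^2$ gives, for an interval $I$ and $z\ge1$,

$$P\big(\sup_I|Z_j|\ge z\big)\le C(1+|I|/j)z^2e^{-z^2/2}.\tag{A.6}$$

Put $z_j=\{2\log(T/j)\}^{1/2}-\ell^{-1/4}$ and $\Gamma=\mathcal T\cap\lceil\ell\rceil^{-1}\mathbb Z$. Call $t\in\mathcal T$ *high* for $Z_j$ if $|Z_j(t)|\ge(2\ell)^{1/2}-3$.

**Lemma 3.** *The following hold whp, simultaneously for $j\le e^{\sqrt\ell}$.*

(a) $(2\ell)^{1/2}-1\le z_j\le\max_{\mathcal T\cap\mathbb Z}w|Z_j|\le\sup_{\mathcal T}|Z_j|\le(2\ell)^{1/2}+1$.

(b) *No high point is within $T^\eta$ of an end of a block.*

(c) *Given centred Gaussian variables $R_j(t)$, each independent of $Z_j(t)$ and of variance at most $v$, one has $|R_j(t)|\le Cv^{1/2}\ell^{1/4}$ at all $t\in\Gamma$ that are high for $Z_j$.*

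*Proof.* The upper bound in (a), and (b), follow from (A.6). For the lower bound, take $cT/(j\ell^4)$ integers, at least $j\ell^2$ apart, at which $w\ge1-1/\ell$. The correlations between these points are $O(\ell^{-4})$. Slepian's comparison with equicorrelated variables bounds the failure probability by $e^{-\ell}$ for each $j$. Finally, the expected number of high pairs $(j,t)$ with $t\in\Gamma$ is $e^{O(\sqrt\ell)}$, so (c) follows from independence and a union bound. ∎

### A.3. Proof of the lower bound in Theorem 1

Fix $\varepsilon\in(0,1/2)$ and a large $j_0$, depending on $\varepsilon$. We show that whp $d_{j-1}>d_j$ for $2\le j\le e^{(1-\varepsilon)\mu}$. For $j\le j_0$ this follows from (A.2) and Lemmas 2 and 3(a).

For $j>j_0$, put

$$U_j=\tfrac2{15}j^3D_j=j^3\int_j^{j+1}h^{-3}U(\cdot,h)\,dh,\qquad V_j=\tfrac2{15}j^3(D_j-D_{j-1}).$$

By (A.5) with $\rho=1$, increments of $U$ over at most a unit step near $h=j$ have variance $O(\log j)$. Hence

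$$\sigma_j^2=\frac{75}{8j^2(j+1)^2}\{1+O(j^{-2}\log j)\},\qquad \operatorname{Var}(D_j-D_{j-1})=O(j^{-6}\log j).$$

The regression coefficient of $V_j(t)$ on $U_j(t)$ is therefore

$$\lambda_j=\frac{\sigma_j^2-\sigma_{j-1}^2+\operatorname{Var}(D_j-D_{j-1})}{2\sigma_j^2}=-\frac2j+O(j^{-2}\log j).$$

Write $U_j^{\le j/2}=P_++P_-$ according to the two signs in (A.4), and set

$$Q_j(t)=(P_+-P_-)(t+1)-(P_+-P_-)(t).$$

On $[t-j/4,t+j/4]$ the processes $P_\pm$ depend on disjoint parts of the noise. They have the same law: replacing $F(x)$ by $-F(-x)$ turns $P_+(-\,\cdot)$ into $P_-$, and stationary Gaussian processes are reversible. So their difference is independent of their sum on that interval. Consequently, *$Q_j(t)$ is independent of the restriction of $U_j$ to $[t-j/4,t+j/4]$.* Also, by (A.4),

$$\operatorname{Var}Q_j(t)\le2\{(\log j)^{1/2}+C\}^2.$$

Next, $V_j(t)-Q_j(t)$ has bounded variance. The scales above $j/2$ contribute $O(1)$ in $L^2$, by (A.5). In the remaining scales, changing $h-1$ to $h$ in the coefficients of $h^{-3}U$, but not in the arguments of $F$, costs $O(1)$ and leaves

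$$P_+(t)-P_+(t-1)+P_-(t)-P_-(t+1).$$

This differs from $Q_j(t)$ by a second difference of $P_+$, whose variance is at most $C\int_0^\infty\min(1,\rho^{-4})\rho\,d\rho<\infty$. Thus

$$V_j(t)=\lambda_jU_j(t)+Q_j(t)+R_j(t),\tag{A.7}$$

where $R_j(t)$ has bounded variance and is independent of $U_j(t)$.

Call $t\in\Gamma$ a *$j$-peak* if $|D_j(t)|\ge z_j\sigma_j$ and $t$ maximizes $w|U_j|$ on $\Gamma\cap[t-j/4,t+j/4]$. Almost surely, distinct $j$-peaks are more than $j/4$ apart. By (A.6), their expected number is at most $C(T/j)z_j^2e^{-z_j^2/2}=e^{o(\mu)}$. By the independence just proved, the probability that $|Q_j|>(2-\varepsilon)\mu$ at a $j$-peak, for some $j$ in our range, is at most

$$\exp\Big\{(1-\varepsilon)\mu-\frac{(2-\varepsilon)^2}{4(1-\varepsilon)}\mu+o(\mu)\Big\}\to0 .$$

Let $t$ maximize $w|U_j|$ on $\Gamma$. Whp it is a $j$-peak, so that $|\lambda_jU_j(t)|\ge(2-\varepsilon/2)\mu$ if $j_0$ is large. By (A.7) and Lemma 3(c),

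$$\operatorname{sign}\{U_j(t)\}\,V_j(t)\le-\varepsilon\mu/3 .$$

By (A.5), the oscillation of $U_j$ between neighbouring points of $\Gamma$ is whp uniformly $o(1)$. Hence $\Delta_{j-1}\ge\Delta_j+j^{-3}$, and (A.2) gives $d_{j-1}>d_j$. ∎

### A.4. A local maximum with a steep transversal slope

By (A.4), the fine scales of $U$ resemble $A_+(t+h)+A_-(t-h)$ with independent $A_\pm$. The next lemma finds a point that is a maximum in $t$ and has a nearly extremal slope in $h$.

**Lemma 4.** *Let $A_\pm$ be independent copies of $A^{\le1/2}$, and let $0<\gamma<2$. There is $B_1\ge4$ such that every nonempty open subset of $\mathbb R^2$ contains, with positive probability, a point $(u,v)$ satisfying*

$$A_+(u+x)+A_-(v+x)-A_+(u)-A_-(v)\le\begin{cases}-|x|/B_1,&|x|\le1/B_1,\\ B_1(1+|x|)^{1/8},&x\in\mathbb R,\end{cases}\tag{A.8}$$

$$A_+(u+r)+A_-(v-r)-A_+(u)-A_-(v)\ge\gamma r\log(1/r),\quad0<r\le1/B_1.\tag{A.9}$$

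*Proof.* Fix $\gamma'\in(\gamma,2)$, then a small $\tau>0$, then a large $k_0$. Put $\rho_{k_0}=1/2$ and $\rho_{k+1}=e^{-k}\rho_k$. For $k\ge k_0$, let $A_{\pm,k}$ be the parts of $A_\pm$ with scales in $(\rho_{k+1},\rho_k]$. For given $(u,v)$, let $P_k(x)$ be the left side of (A.8) for these parts, and let $I_k(x)$ be the indicator of $\rho_{k+1}<|x|\le\rho_k$.

*Step 1: a barrier for one group of scales.* We claim that

$$P\big(P_k(x)\le|x|\{k^{-2}-\tau I_k(x)\}\text{ for }|x|\le k^5\rho_k\big)\ge e^{-(1+C\tau)k},\tag{A.10}$$

with $C$ independent of $\tau$. Rescale so that $\rho_k=1$, and put $L=k^5$ and $\Xi=A_{+,k}+A_{-,k}$. This process is stationary with dependence range one. Its maximum over $[0,10L]$ is therefore attained at some $x_0\in[2L,8L]$ with probability at least $1/2$. With probability tending to one as $k\to\infty$, also $|\Xi''|\le ke^k$ on $[0,10L]$.

On both events, every $y$ within $\delta=e^{-k}k^{-3}/2$ of $x_0$ satisfies $\Xi(y+x)-\Xi(y)\le k^{-2}|x|$ for $|x|\le L$. For $|x|\le\delta$ this is Taylor's formula, and otherwise it follows from $\Xi(x_0)-\Xi(y)\le ke^k\delta^2/2$. Integrating over $y$ and using stationarity shows that the event in (A.10) with $\tau=0$ has probability at least $ce^{-k}k^{-8}$.

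Now add $C\tau\rho^{-1}\theta\{(u-y)/\rho\}$ to the noise of $A_{+,k}$. This shift has squared norm $O(\tau^2k)$, and it lowers $P_k(x)$ by

$$\frac{C\tau}2\int_{\rho_{k+1}}^{\rho_k}\|\theta(\cdot+x/\rho)-\theta\|_2^2\,d\rho\ge\tau|x|I_k(x).$$

By the Cameron–Martin formula and Hölder's inequality, any event $E$ and shift $\chi$ satisfy $P(E)\le P(E+\chi)^{1/(1+\tau)}\exp\{\|\chi\|_2^2/(2\tau)\}$. This proves (A.10).

*Step 2: dividing the cost between the two fields.* Put $\zeta_+=A_{+,k}'(u)$ and $\zeta_-=A_{-,k}'(v)$; each has variance $k$. Regressing the increments of each field on its derivative gives

$$P_k(x)=(\zeta_++\zeta_-)\psi_k(x)+R_+(x)+R_-(x),\qquad|\psi_k(x)|\le|x|,$$

with $\zeta_+,\zeta_-,R_+,R_-$ independent. We restrict $R_\pm$ to $|x|\le k^5\rho_k$. The event in (A.10) forces $|\zeta_++\zeta_-|\le k^{-2}$. So the event

$$\mathcal C=\big\{R_+(x)+R_-(x)\le|x|\{2k^{-2}-\tau I_k(x)\}\text{ for }|x|\le k^5\rho_k\big\}$$

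has probability $q\ge e^{-(1+C\tau)k}$.

The processes $R_+$ and $(R_++R_-)/\sqrt2$ have the same Gaussian law and correlation $2^{-1/2}$. For such a pair, Nelson's (1973) inequality says that conditional expectation is a contraction from $L^{1+\tau}$ to $L^{1+2\tau}$. Thus

$$E\{P(\mathcal C|R_\pm)^{1+2\tau}\}\le q^{(1+2\tau)/(1+\tau)}.$$

With $\lambda=2^{1/\tau}q^{1/(2+2\tau)}$, it follows that $P\{\mathcal C,\ P(\mathcal C|R_\pm)>\lambda\}\le q/4$ for each sign.

Let $G_k(u,v)$ be the event that $\mathcal C$ occurs and that, for both signs,

$$P(\mathcal C|R_\pm)\le\lambda,\qquad|\zeta_\pm\mp\gamma'k/2|\le k^{-2}.$$

Each condition on $\zeta_\pm$ has probability $s=\exp\{-\gamma'^2k/8+o(k)\}$. Hence $P(G_k)\ge s^2q/2$ and $P(G_k|A_\pm)\le s\lambda$. Since $\gamma'^2/8+1/2<1$, we can choose $\tau$, then $\vartheta<1$ and $k_0$, so that for $k\ge k_0$,

$$P(G_k)\ge e^{-2\vartheta k},\qquad P(G_k|A_\pm)\le e^{\vartheta k}P(G_k).\tag{A.11}$$

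*Step 3: the second moment.* Call two numbers *$k$-close* if they are within $3k^5\rho_k$ of each other. Consider the ratio

$$P\{G_k(u,v)\cap G_k(u',v')\}/P(G_k)^2.$$

It equals one if neither $u,u'$ nor $v,v'$ are $k$-close. If only $u,u'$ are $k$-close, the events are conditionally independent given $A_+$, so the ratio is at most $e^{\vartheta k}$ by (A.11). The same holds if only $v,v'$ are $k$-close. In all cases it is at most $e^{2\vartheta k}$.

The sum of those $k$ for which $u,u'$ are $k$-close is $(1+o(1))\log(1/|u-u'|)$ as $u-u'\to0$. Different $k$ are independent. So, for $\vartheta<\vartheta'<1$, the mean-one variables

$$M_l=\int_{[0,1]^2}\prod_{k=k_0}^{l}\frac{1_{G_k(u,v)}}{P(G_k)}\,du\,dv$$

satisfy $EM_l^2\le C\big(\int_{[0,1]^2}|u-u'|^{-\vartheta'}du\,du'\big)^2<\infty$, uniformly in $l$. Hence $P(M_l>0)\ge c$.

On $G_k(u,v)$,

$$P_k(x)\le|x|\{4k^{-2}-\tau I_k(x)\}\ \text{ for }|x|\le k^5\rho_k,\qquad\zeta_+-\zeta_-\ge\gamma'k-1.\tag{A.12}$$

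These conditions are closed in $(u,v)$. By compactness, with positive probability some $(u,v)\in[0,1]^2$ satisfies (A.12) for all $k\ge k_0$.

*Step 4: summing the scales.* By the Borell and Borel–Cantelli lemmas, almost surely, for all large $k$ and on $[-1,2]$,

$$|A_{\pm,k}|\le k^2\rho_k,\qquad|A_{\pm,k}'|\le k^{7/4},\qquad|A_{\pm,k}''|\le k^2/\rho_{k+1}.$$

For small $|x|$, the first bound extends the barrier in (A.12) to those $k$ with $|x|>k^5\rho_k$. Thus $\sum_kP_k(x)\le|x|(4\sum_{k\ge k_0}k^{-2}-\tau)\le-\tau|x|/2$, if $k_0$ is large.

Let $\rho_{l+1}<r\le\rho_l$, so that $\log(1/r)\sim l^2/2$. By (A.12) and Taylor's formula, the indices $k\le l-2$ contribute at least $r\{\gamma'l^2/2-o(l^2)\}$ to the left side of (A.9). The next three contribute $O(rl^{7/4})$, and the rest $O(r)$. The second bound in (A.8) holds with a random constant, because a continuous stationary Gaussian process grows at most logarithmically.

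So, for some deterministic $B_1$, the set of points satisfying (A.8) and (A.9) is nonempty with positive probability. Its law is translation invariant, and hence it meets every nonempty open set with positive probability. ∎

### A.5. Asymptotic independence of maxima

We consider two collections of families of processes:

(I) $\{D_j:8^iN_0\le j\le2\cdot8^iN_0\}$, $i=1,\dots,r$, with $r$ fixed and all indices at most $e^{\sqrt\ell}$;

(II) $\{D_j:j\le e^{\sqrt\ell}\}$ and $\{Y_j:j\le e^{\sqrt\ell}\}$.

Let $\mathbf M_i$ be the vector of the suprema in the $i$th family, these being $\Delta_j$ or $\sup_{\mathcal T}|Y_j|$.

**Lemma 5.** *In either case there are, on an extended probability space, independent vectors $\tilde{\mathbf M}_i$ such that whp all coordinates of all $\mathbf M_i-\tilde{\mathbf M}_i$ are at most $T^{-\eta/2}$ in absolute value.*

*Proof.* Correlations between different families are bounded in absolute value by an absolute constant $\varrho<1$. To see this, rescale $K_{0,j+1}-K_{0,j}$ by $j$ and normalize it in the norm (A.1). These functions converge to a multiple of $(xK_0)'$, so they have compact closure. Each member of the closure has integral zero and support $[-s,s]$ with $1\le s\le2$. Inner products tend to zero, uniformly on compact sets, when the relative dilation or translation degenerates. A supremum equal to one would therefore make two of the dilated and translated functions proportional. In case (I) their supports differ, and in case (II) their integrals do.

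Fix $\eta$ with $0<2\eta<(1-\varrho)/(1+\varrho)$. Discard the scales above $T^\eta$. Their contribution to $Y_j$ has variance $O(T^{-2\eta})$, so whp all processes change by at most $T^{-\eta+o(1)}$. Remove a length $T^\eta$ from both ends of each block. By Lemma 3, whp this changes no supremum, and the trimmed blocks are now independent.

In a trimmed block, let $E_i$ be the event that some standardized process of the $i$th family reaches $(2\ell)^{1/2}-2$ in absolute value. Define the $i$th *mark* of the block as the vector of suprema of that family over the block if $E_i$ occurs, and as zero otherwise. Whp, $\mathbf M_i$ is within $T^{-\eta/2}$ of the coordinatewise maximum of the $i$th marks.

Comparing the configurations with exactly one nonzero mark, the total variation distance between the joint law of the marks of a block and the product of their laws is at most

$$C\sum_{i\ne i'}\{P(E_i\cap E_{i'})+P(E_i)P(E_{i'})\}.$$

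Apply Borell's inequality to $\pm Z(t)\pm Z'(t')$ on pairs of unit intervals, with $Z,Z'$ from different families. It bounds this expression by $T^{4\eta-2/(1+\varrho)+o(1)}$. The sum over the $O(T^{1-2\eta})$ blocks tends to zero, which gives the required coupling. ∎

### A.6. Proof of the upper bound in Theorem 1

Fix $\varepsilon\in(0,1/2)$, and let $N$ be an integer with $\log N=(1+\varepsilon)\mu+O(1)$. We prove that

$$\liminf_{n\to\infty}P\big(\Delta_{j'}>\Delta_j+N^{-3}\text{ for some }N\le j<j'\le2N\big)\ge c_\varepsilon>0,\tag{A.13}$$

with $c_\varepsilon$ independent of the $O(1)$ term. This suffices. Take $N=8^iN_0$, where $N_0=\lceil e^{(1+\varepsilon)\mu}\rceil$. Lemma 5(I) and (A.2) then give $\limsup P(j^*>2\cdot8^rN_0)\le(1-c_\varepsilon)^r$ for every $r$.

By (A.4) and (A.5), the following *global bounds* hold whp for $t\in\mathcal T$, $N\le h\le2N$ and dyadic $\rho\in[1,N]$:

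$$|U|\le CN\ell^{1/2},\quad|U^{\le\rho}|\le C\rho\ell^{1/2},\quad|\nabla U^{>\rho}|\le\ell,\quad|\nabla^2U^{>\rho}|\le\ell/\rho,$$

$$\big|\nabla\{U^{\le\rho}(t,h)-A^{\le\rho}(t+h)-A^{\le\rho}(t-h)\}\big|\le\rho\ell/N .$$

*Step 1: a scale at which the maximum is regular.* Let $t^*$ maximize $w|U(\cdot,N)|$ on $\mathcal T\cap\mathbb Z$. Put $i_1=\lfloor\log_2(N/\ell^2)\rfloor$. For $1\le i\le i_1$, let $U^{[i]}$ be the part of $U$ with scales in $(2^{i-1},2^i]$, and let

$$\xi_i(t)=\max_{0\le\nu\le2}\ \sup_{x\in\mathbb R,\,0\le s\le N}\frac{2^{i(\nu-1)}|\nabla^\nu U^{[i]}(t+x,N+s)|}{\{1+2^{-i}(|x|+s)\}^{1/8}}.$$

Borell's inequality on squares of side $2^i$ gives $Ee^{\xi_i(t)}\le C$. The $\xi_i(t)$ are independent over $i$, and independent of $U^{>2^{i_1}}$.

Whp, $t^*$ is among the integers at which $|U^{>2^{i_1}}(t,N)|\ge\{(2\ell)^{1/2}-2\}N/\sqrt6$. The expected number of these is $e^{O(\sqrt\ell)}$. As $i_1=O(\sqrt\ell)$, a union bound gives $\sum_i\xi_i(t^*)\le C\sqrt\ell$ whp.

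Fix a small $\varepsilon_1>0$, and average $\sum_i2^{-|i-i_0|/8}\xi_i(t^*)$ over the integers $i_0$ with $\varepsilon_1\mu\le\log_2N-i_0\le2\varepsilon_1\mu$. Whp the average is at most $C/\varepsilon_1$. By Markov's inequality and the symmetry $\mathcal W\mapsto-\mathcal W$, there is a deterministic $i_0$ in this range such that, with probability at least $1/4-o(1)$,

$$U(t^*,N)>0,\qquad\xi_i(t^*)\le C\varepsilon_1^{-1}2^{|i-i_0|/8}\quad\text{for all }i.$$

Put $\rho=2^{i_0}$ and $H=U^{>\rho}$. Both $\rho$ and $N/\rho$ exceed every power of $\ell$. Write $y=1+|t-t^*|/\rho$. Summing over $i$, and using the global bounds for the remaining scales, we get for $y\le\ell^{10}$ and $0\le s\le\rho$

$$|U^{\le\rho}(t,N)|\le C'\rho y^{1/8},\qquad|\nabla^2H(t,N+s)|\le C'y^{1/8}/\rho,$$

$$|\nabla H(t,N+s)-\nabla H(t^*,N)|\le C'y^{1/4},$$

with $C'$ depending on $\varepsilon_1$. The last bound uses $\sum_{k\ge1}2^{k/8}\min(1,2^{-k}y)\le Cy^{1/8}$.

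By (A.4), $\operatorname{Var}U^{\le\rho}$ is $\rho^2$ times a polynomial in $\rho/h$. So, at $h=N$,

$$\operatorname{Cov}(\partial_hH,U)=\tfrac12\partial_h\operatorname{Var}H=(1+o(1))N/6 .$$

The regression of $\partial_hH$ on $U$ thus has coefficient $(1+o(1))/N$, and its residual variance is at most $C\varepsilon_1\mu$, by (A.5). By Lemma 3, whp $U(t^*,N)=(1+o(1))N\mu$ and $\partial_hH(t^*,N)\ge(1-C\varepsilon_1^{1/2})\mu$ on the event above, with $C$ independent of $\varepsilon_1$.

Let $E_{t_0}$ be the event that $t_0$ is the unique maximizer $t^*$ and that the conclusions of this step, the global bounds and Lemma 3(a),(b) hold. Then $\sum_{t_0}P(E_{t_0})\ge1/5$ for large $n$.

*Step 2: isolating the maximum.* Let $e_i$ be the unit vector for which $\mathcal W(e_i)$ is the standardized $U^{[i]}(t_0,N)$. Put

$$\chi_{t_0}=\sum_{0<i-i_0\le\lceil10\log_2\ell\rceil}2^{-(i-i_0)/2}e_i .$$

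For these $i$, the standard deviation of $U^{[i]}$ is of exact order $2^i$. Hence $\mathcal W(\chi_{t_0})\le C/\varepsilon_1$ on $E_{t_0}$, while $\|\chi_{t_0}\|_2\le1$. The Cameron–Martin formula gives $P(E_{t_0}+\chi_{t_0})\ge cP(E_{t_0})$.

By (A.4), the correlation of $U^{[i]}(\cdot,N)$ vanishes at lags above $3N$. At lags above $2^i$ it is at most $1/2$ in absolute value, since at most one pair of summands is dependent. So the shift adds to $U(\cdot,N)$ a function $\phi$, supported in the block of $t_0$, with

$$|\phi(t)|\le\phi(t_0)-c\rho\{\min(y,\ell^{10})^{1/2}-2\}_+,\qquad y=1+|t-t_0|/\rho .$$

In particular, $t_0$ remains the unique maximizer, so the shifted events are disjoint. Their union has probability at least $c$.

The shift leaves $U^{\le\rho}$ unchanged. It changes $H$, $\nabla H$ and $\nabla^2H$ by $O(\rho\ell^5)$, $O(1)$ and $O(1/\rho)$, respectively. The gap $c\rho y^{1/2}$ dominates the errors $O(\rho y^{1/4})$ from Step 1, and the gap $c\rho\ell^5$ dominates the global errors $O(\rho\ell)$.

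Consequently there is a constant $B_2$ for which the following event, *which depends only on $H$*, has probability at least $c$. The bound $|\nabla H|\le2\ell$ holds on $\mathcal T\times[N,2N]$, and there is an integer $t_0$, at least $T^\eta$ from the ends of its block, such that for $0\le s\le\rho$ and $t\in\mathcal T$:

(P1) $|H(t_0,N)-N\mu|\le\varepsilon_1N\mu$ and $\partial_hH(t_0,N)\ge(1-C\varepsilon_1^{1/2})\mu$;

(P2) $H(t,N+s)-H(t_0,N+s)\le\rho(B_2-y^{1/2}/B_2)$ if $y\le\ell^{10}$;

(P3) $|\nabla^2H(t,N+s)|\le B_2/\rho$ if $y\le3$;

(P4) $w(t)|H(t,N+s)|\le w(t_0)\{H(t_0,N)-\rho\ell^4\}$ if $y>\ell^{10}$.

*Step 3: adding the fine scales.* Condition on such an $H$, and take the smallest such $t_0$. For $|x|\le2\ell^{10}$, write

$$\rho^{-1}A^{\le\rho}(t_0\pm N+\rho x)=A_\pm^0(x)+A_\pm(x),$$

where $A^0_\pm$ contains the scales above $\rho/2$. These are restrictions of four independent processes, distributed as $A^{(1/2,1]}$ and $A^{\le1/2}$, and independent of $H$.

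Take $B_1$ from Lemma 4, with $\gamma$ close to 2. By (P2) and (P3), $\varsigma=\partial_tH(t_0,N)$ satisfies $|\varsigma|\le2B_2$. Let $\varphi(x)=(\Lambda-\varsigma x)(1-x^2)_+^2$. Choose $\Lambda$ large and then $\delta>0$ small, both depending only on $B_1$ and $B_2$. We require that:

(i) $A_+^0-\varphi$, $A_-^0$ and their first derivatives are bounded in absolute value by $\delta(1+|x|)^{1/8}$;

(ii) (A.8) and (A.9) hold at $(u,v)=(x_1+s_1,x_1-s_1)$, for some $|x_1|<\delta$ and $0<s_1<\delta$.

These events are independent, and (ii) has positive probability by Lemma 4. For (i), use the separable space of $C^1$ functions that, with their derivatives, are $o(|x|^{1/8})$. The support of a centred Gaussian measure is the common kernel of the continuous functionals of zero variance (Bogachev (1998)). The spectral density of $A^{(1/2,1]}$ is positive away from zero. So such a functional has zero Fourier transform and annihilates $\varphi$. Thus (i) has positive probability, uniformly in $|\varsigma|\le2B_2$ by compactness.

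Consider

$$\Omega(x,s)=\rho^{-1}\{H(t_0+\rho x,N+\rho s)-H(t_0,N+\rho s)\}+\varphi(x+s).$$

Its $x$-derivative vanishes at the origin, and so is $O(\Lambda\delta)$ at $(x_1,s_1)$. Its second $x$-derivative is at most $-\Lambda/2$ where $|x+s|\le1/2$. With (P2), this gives, as long as $y\le\ell^{10}$,

$$\Omega(x_1+x,s_1)-\Omega(x_1,s_1)\le\begin{cases}C\Lambda\delta|x|-\Lambda x^2/4,&|x|\le1/4,\\-\Lambda/20-|x|^{1/2}/B_2,&|x|>1/4.\end{cases}$$

Now replace $\varphi(x+s)$ by $A_+^0(x+s)+A_-^0(x-s)$. By (i) and the choice of $\Lambda$ and $\delta$, the difference is at most $|x|/(2B_1)$ for $|x|\le1/B_1$, and at most $-2B_1(1+|x|)^{1/8}$ otherwise.

Add (A.8). The remaining terms of (A.4) contribute at most $|x|\rho\ell/N$, by the last global bound, and $\rho\ell^{11}/N\to0$. Hence, for $h=N+\rho s_1$, the point $t_1=t_0+\rho x_1$ maximizes $U(\cdot,h)$ on $\{y\le\ell^{10}\}$. On that set $U(\cdot,h)$ is positive and $w$ is constant. By (P4) and the global bounds, $t_1$ maximizes $w|U(\cdot,h)|$ on all of $\mathcal T$.

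*Step 4: the increase.* Put $h'=h+\ell^2$. By (P1), (P3), (i), and (A.9) with $r=\ell^2/\rho$,

$$U(t_1,h')-U(t_1,h)\ge\ell^2\mu\{1-C\varepsilon_1^{1/2}+\gamma(1+\varepsilon-2\varepsilon_1)-o(1)\}\ge(3+\varepsilon)\ell^2\mu,$$

if $\varepsilon_1$ and $2-\gamma$ are small enough. On the other hand,

$$\{(h'/h)^3-1\}U(t_1,h)\le(3+4\varepsilon_1)\ell^2\mu .$$

So $\sup_{\mathcal T}w\,h^{-3}|U(\cdot,h)|$ increases by at least $c\ell^2\mu N^{-3}$ from $h$ to $h'$. By the global bounds, this supremum is within $C\ell N^{-3}$ of $\frac2{15}\Delta_{\lfloor h\rfloor}$, and likewise at $h'$. This proves (A.13), and Theorem 1. ∎

### A.7. Proof of Theorem 2

We first exclude near-ties: for every $c>0$, whp $|\Delta_j-\Delta_{j+1}|>T^{-c}$ for all $j\le e^{\sqrt\ell}-1$.

Condition on the scales above $1/\ell$, and divide $\mathcal T$ into equal intervals of length of order $\ell^{-2}$. Call an interval *$j$-admissible* if $|D_j^{>1/\ell}|$ reaches $\{(2\ell)^{1/2}-2\}\sigma_j$ on it. Whp $|D_j^{\le1/\ell}|\le\sigma_j$ on $\mathcal T$ for all $j$. Then $\Delta_j$ is the supremum over the $j$-admissible intervals, each of which contains a high point. By (A.6), whp there are $T^{o(1)}$ admissible intervals in all.

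Let $I$ be $j$-admissible and $I'$ be $(j+1)$-admissible. Suppose that $I'$ is not to the left of $I$; the other case is symmetric. For a fixed $t'\in I'$, let $\zeta$ be the standardized value of $(F^{\le1/\ell})''(t'+j+2)$. By (A.3), $\zeta$ is independent of $D_j$ on $I$, and its covariance with $D_{j+1}$ is at least a constant times $j^{-3}\ell^{-2}$ throughout $I'$.

Given the noise orthogonal to $\zeta$, each of $\sup_{I'}(\pm wD_{j+1})$ is therefore monotone in $\zeta$, with slope at least $T^{-o(1)}$ in absolute value. It falls within $T^{-c}$ of $\sup_Iw|D_j|$ with probability at most $T^{-c+o(1)}$. A union bound proves the claim.

Now use Lemma 5(II). By the claim, (A.2) and Theorem 1, whp $j^*$ equals the index $\tilde\jmath$ of the first increase of $\tilde{\mathbf M}_1$, set to 1 if there is none. This index is independent of $\tilde{\mathbf M}_2$. By Lemma 1, the bias bound and (1c), uniformly in $j\le e^{\sqrt\ell}$,

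$$\Big\|\frac{\pi n^{1/2}h_j(\hat f_{h_j}-f)}{2\hat m(\tilde g_nC_{K,1})^{1/2}}\Big\|=jC_{K,1}^{-1/2}\sup_{\mathcal T}|Y_j|+o_p(\ell^{-1/2}).$$

Here $\sup_{\mathcal T}|Y_j|$ may be replaced by the $j$th coordinate of $\tilde{\mathbf M}_2$.

The main term on the right is distributed as $\sup_{[0,L]}|Z|$, where $L=(b-a)/h_j$ and $Z=C_{K,1}^{-1/2}Y_1$. The correlation of $Z$ is $1-\lambda x^2/2+o(x^2)$ at zero, with $\lambda=\int K'^2/C_{K,1}$, and is $O(x^{-2})$ at infinity. For such a stationary Gaussian process, with $a_L=(2\log L)^{1/2}$,

$$P\Big(\sup_{[0,L]}|Z|\le a_L+\frac{x+\log\{\lambda^{1/2}/(2\pi)\}}{a_L}\Big)\to\exp(-2e^{-x}),\quad L\to\infty\tag{A.14}$$

(Bickel and Rosenblatt (1973, Corollary A1); Leadbetter, Lindgren and Rootzén (1983, Chaps. 8 and 11)). The threshold differs from the bracket in (2.3) by $o(\ell^{-1/2})$. The convergence is uniform in $j$, because $L\ge T^{1-o(1)}$. Conditioning on $\tilde\jmath$ completes the proof. ∎

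### A.8. Proof of Theorem 3

We return to the original units. Let $\bar h=(\log n/n)^{1/6}$, and consider $h_1\le h\le C\bar h$, with $C$ large. Put $z=z(h)=h[n/\{6\log(1/h)\}]^{1/6}$. This is increasing in $h$, and $z(h)\sim h/\bar h$ when $h\asymp\bar h$.

Let $Z(t,h)$ be the standardized $-\partial_hY_h(t)$, and let $\dot Z=h\partial_hZ$. As $p\ge3$, $\dot Z$ has a finite constant variance $v$. It is uncorrelated with $Z$ at the same point. Lemmas 1 and 2 and $\int x^2K_0=1/(2p+3)$ give, uniformly in $t$ and $h$,

$$z^3h^{-1}\partial_hf_h(t)=z^3\alpha(t)+B(t)Z/s_h+o_p(1),\tag{A.15}$$

$$z^3\partial_h^2f_h(t)=z^3\alpha(t)+B(t)(\dot Z-2Z)/s_h+o_p(1).\tag{A.16}$$

Moreover, uniformly in $h$, for each fixed interval $I\subset[a,b]$ of positive length,

$$\big\|(Z^2+\dot Z^2/v)^{1/2}\big\|\le(1+o_p(1))s_h,\qquad\sup_I(\pm Z)\ge(1-o_p(1))s_h.\tag{A.17}$$

For the upper bound, apply Borell's inequality to the projections of $(Z,v^{-1/2}\dot Z)$ on a finite net of directions. Use cells of length $h$ in $t$ and one in $\log h$, and sum over the cells. For the lower bound, use Slepian's inequality as in Lemma 3, on a net of $O(\log n)$ values of $\log h$. The upper bound on $\dot Z$ interpolates between those values. The same arguments give the first-order maxima of $\pm Y_h$, and of $Y_{h_{j+1}}-Y_{h_j}$ for fixed $j$.

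By (A.15) and (A.17),

$$z^3h^{-1}\|\partial_hf_h\|=\max_t\{z^3|\alpha(t)|+B(t)\}+o_p(1).\tag{A.18}$$

Fix a small $\varepsilon>0$ and a large $j_0$. For $j\le j_0$ the bias is negligible, since $\kappa>1/6$. So $d_j/d_{j-1}\to\sigma_j/\sigma_{j-1}<1$ in probability.

Let $j>j_0$ and $z(h_{j+1})\le z_*-\varepsilon$. Let $t$ maximize $|f_{h_{j+1}}-f_{h_j}|$, and let $\varsigma$ be the sign of that difference at $t$. By (A.16)–(A.18), $\partial_hf_h$ changes on $[h_{j-1},h_{j+1}]$ by a fraction $O(1/j)$ of its norm. Throughout this range, therefore,

$$\varsigma\{z^3\alpha(t)+B(t)Z/s_h\}\ge\max_{t'}\{z^3|\alpha(t')|+B(t')\}-\omega,\qquad\omega=O(1/j_0)+o_p(1).$$

Hence $t$ maximizes $z^3|\alpha|+B$ up to $C\omega$, and $\varsigma Z/s_h\ge1-C\omega$. By (A.17), $|\dot Z|/s_h\le C\omega^{1/2}$. Then (A.16) gives

$$\varsigma z^3\partial_h^2f_h(t)\le z^3|\alpha(t)|-2B(t)+C\omega^{1/2}.\tag{A.19}$$

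At an exact maximizer $t$, one has $z^3|\alpha(t)|<2B(t)$ for $0\le z<z_*$. Otherwise the convex function $u\mapsto u|\alpha(t)|+u^{-2}B(t)$, which lies below $\Psi$ and touches it at $z$, would be nondecreasing beyond $z$. That would give $\Psi(z_*)\ge\Psi(z)$, a contradiction. By compactness, $z^3|\alpha|-2B$ is bounded above by a negative constant at near-maximizers, uniformly in $0\le z\le z_*-\varepsilon$.

So, for large $j_0$, the right side of (A.19) is whp negative on $[h_{j-1},h_{j+1}]$, for all such $j$. The second difference $f_{h_{j+1}}(t)-2f_{h_j}(t)+f_{h_{j-1}}(t)$ then has sign $-\varsigma$, and $d_{j-1}>d_j$. Thus whp $h^*\ge(z_*-2\varepsilon)\bar h$.

Conversely, (A.18) gives $d_j/(h_1\bar h)=\Psi(h_j/\bar h)+o_p(1)$ for $h_j\asymp\bar h$. Since $\Psi(z_*+\varepsilon)>\Psi(z_*)$, whp an increase occurs before $(z_*+2\varepsilon)\bar h$. Hence $h^*/\bar h\to z_*$ in probability.

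Finally, choose an interval $I\subset[a,b]$ on which $f''$ is bounded away from zero. For $h\asymp\bar h$, the standardized bias on $I$ has constant sign and size at least $cn^{1/2}h^3\ge c's_h$. Uniformly in such $h$, the standardized noise reaches $(1-o_p(1))s_h$ on $I$ with that same sign. By (1c), the studentized error at $h^*$ thus whp exceeds $(1+c'/2)s_{h^*}$. The bracket in (2.3) is $(1+o_p(1))s_{h^*}$, so the coverage probability tends to zero. ∎
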